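# Factorized Stable Tensor Principal Component Pursuit: Spurious Local Minima at Nearly Full Rank

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stable Tensor Principal Component Pursuit (STPCP) splits a tensor into a low-tubal-rank part, sparse outliers and noise. Fang, Wei and Zhang accelerated it by an orthogonal factorization of width $r$, and proved that global minimizers of the factorized model solve the convex one once $r$ reaches the rank of the convex solution. We ask how large $r$ must be for the same to hold for local minimizers. For $n\times n\times n_3$ tensors, the standard weight and a small regularization parameter, the worst-case answer is $r=n$. For fixed $\varepsilon\in(0,1)$, large $n$ and every $r\le(1-\varepsilon)n$, we construct noiseless, outlier-free data of tubal rank one, with $n_3\le n^{\varepsilon}$, that meet their recovery hypotheses and admit a local minimizer almost orthogonal to the truth. Much longer tubes allow every $r\le n-1$. For matrices, incoherent data of rank $O(\log n)$ admit such minimizers at some $r\ge n^{1-\varepsilon}$. With penalty parameter at least 14, the factorized ADMM is trapped from an open set of starting points.

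**Keywords:** tensor principal component pursuit; tensor SVD; spurious local minima; over-parameterization; ADMM

## 1. Introduction

Videos, spectral images and other multi-way measurements are commonly modeled as
$$\underline M=\underline L_0+\underline S_0+\underline E_0,$$
where $\underline L_0$ has low tubal rank, $\underline S_0$ is sparse and $\underline E_0$ is small. Fang, Wei and Zhang [1] estimate $\underline L_0$ by a convex program built on the tubal nuclear norm (TNN) [2,3], which extends stable principal component pursuit for matrices [4].

Their convex solver needs a full tensor SVD in each iteration. To avoid this, they write $\underline L=\underline Q*\underline X$, where $\underline Q$ has $r$ orthonormal lateral slices. Their Theorem 3 shows that this preserves the global optimum if the convex solution has tubal rank at most $r$. They also note that the factorized model may have many local minima.

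For well-conditioned low-rank problems, a moderate increase of $r$ removes every spurious (that is, non-global) local minimum. Does it do so here, at least for data that the convex program recovers? We show that it does not.

- Under the recovery hypotheses of [1], spurious local minima occur at every width $r\le(1-\varepsilon)n$, for suitable data of tubal rank one and a suitable $n_3\le n^\varepsilon$.
- For a suitable $n_3=O(n^3\log^2n)$, they occur at every $r\le n-1$. There are none at $r=n$.
- For every $n_3$, including the matrix case, they occur at some $r\ge n^{1-\varepsilon}$ for data of tubal rank $O(\log n)$.

These are worst-case statements. The data are constructed and contain no outliers, and the regularization parameter is polynomially small.

The construction starts from a 0–1 tensor $\underline D$ of high tubal rank and takes $\underline L_0$ to be a small part of its spectrum. Then $\underline L_0=(\underline L_0-\underline D)+\underline D$ is a false decomposition whose first term uses the whole rank budget. We choose $\underline D$ so that no small change within this budget improves it.

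Section 2 fixes notation and reviews earlier work. Section 3 states the lower bound, and Section 4 treats the ADMM. Section 5 gives the construction and Section 6 concludes. The proofs are collected in Appendix A.

## 2. Preliminaries and Related Works

**Notations.** Tensors are underlined and matrices are not. The frontal slices $A^{(t)}$ of $\underline A$ are indexed by $t\in\mathbb Z_{n_3}$. The norms $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_*$ is the matrix nuclear norm. We write $J$ for an all-ones matrix, $J_b$ if it is $b\times b$, and $\bar J$ for the orthogonal projector onto constant vectors. The *polar factor* of a real symmetric matrix is obtained by replacing each eigenvalue by its sign.

### 2.1. Tensor Singular Value Decomposition

The Fourier slices of $\underline A$ are $\tilde A^{(j)}=\sum_te^{-2\pi\mathrm ijt/n_3}A^{(t)}$. The t-product $*$ multiplies corresponding Fourier slices, and $\underline A^\top$ has their conjugate transposes [2,3]. The tubal rank is $\max_j\operatorname{rank}\tilde A^{(j)}$, and
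$$\|\underline A\|_{\rm TNN}=\frac1{n_3}\sum_j\|\tilde A^{(j)}\|_*,\qquad\langle\underline A,\underline B\rangle=\frac1{n_3}\sum_j\operatorname{Re}\langle\tilde A^{(j)},\tilde B^{(j)}\rangle .$$
A tensor of tubal rank $r_0$ has a skinny t-SVD $\underline U*\underline\Lambda*\underline V^\top$, which is an SVD with $r_0$ terms in each Fourier slice.

**Definition 1** (Tensor incoherence condition [1]). An $n\times n\times n_3$ tensor of tubal rank $r_0$ is $\mu$-incoherent if it has a skinny t-SVD with
$$\max_i\|\underline U(i,:,:)\|_F^2\le\frac{\mu r_0}{nn_3},\quad\max_i\|\underline V(i,:,:)\|_F^2\le\frac{\mu r_0}{nn_3},\quad\|\underline U*\underline V^\top\|_\infty^2\le\frac{\mu r_0}{n^2n_3}.\tag{1}$$

Since $\|\underline U\|_F^2=r_0$, one always has $\mu\ge n_3$.

### 2.2. Related Works

The orthogonal factorization in [1] follows Liu and Yan [5] and is related to the Burer–Monteiro method [6]. For many regularized factorizations, a local minimizer with a vanishing column is global [7], a criterion applied to CP-based robust PCA in [8]. It gives no information on minimizers that use all their columns, as ours do.

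Benign landscapes are known for a constrained form of robust PCA at the exact rank [9], and for tubal tensor sensing under restricted isometry [10]. For the unregularized $l_1$ loss, Josz and Lai [11] settle the rank-one case, and Gong, Lai and Ma [12] study optimality of the ground truth.

The closest negative results concern other losses. Zhang [13] and McRae and Zhang [14] determine the over-parameterization needed for smooth losses in terms of their conditioning, with specially designed losses as counterexamples. O'Carroll, Srinivas and Vijayaraghavan [15] find spurious minima for Max-Cut relaxations at ranks up to $n/2$. Here the loss is the standard STPCP loss, and the data satisfy the usual recovery conditions. We know of no earlier example of this kind at nearly full rank, for tensors or for matrices.

## 3. A Lower Bound on the Factorization Width

### 3.1. The Convex and Factorized Models

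Throughout, all entries are observed and $\lambda=1/\sqrt{nn_3}$. For $\gamma>0$, the convex Model (28) of [1] minimizes
$$\Psi(\underline L,\underline S)=\tfrac12\|\underline L+\underline S-\underline M\|_F^2+\gamma\big(\|\underline L\|_{\rm TNN}+\lambda\|\underline S\|_1\big).\tag{2}$$
The factorized Model (39) of [1] is
$$\min_{\underline Q,\underline X,\underline S}\ \Psi(\underline Q*\underline X,\underline S)\quad\text{s.t.}\quad\underline Q\in\mathbb R^{n\times r\times n_3},\ \ \underline Q^\top*\underline Q=\underline I.\tag{3}$$
Here $\|\underline Q*\underline X\|_{\rm TNN}=\|\underline X\|_{\rm TNN}$, and the products $\underline Q*\underline X$ are exactly the tensors of tubal rank at most $r$.

The recovery hypotheses of [1, Theorem 1] ask that $\underline L_0$ be $\mu$-incoherent, that the support of $\underline S_0$ be uniformly random, and that
$$r_0\le\frac{c_rn}{\mu\log^2(nn_3)},\qquad\|\underline S_0\|_0\le c_sn^2n_3\tag{4}$$
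for small constants $c_r,c_s$. We take $\underline S_0=0$, so only incoherence and the first inequality need checking.

For noiseless data and $\gamma\to0$, both models are governed by
$$F(\underline L)=\|\underline L\|_{\rm TNN}+\lambda\|\underline L_0-\underline L\|_1 .$$

### 3.2. A Theorem on Spurious Local Minima

**Theorem 1** (Spurious Local Minima). *Let $\tau=c_0(nn_3)^{-2}$, where $c_0>0$ is a sufficiently small absolute constant. Consider any of the following settings.*

(I). *$\varepsilon\in(0,1)$ is fixed, $n$ is sufficiently large, and $n_3\le n^\varepsilon$ is a suitable integer depending only on $n$ and $\varepsilon$. The width is any integer $1\le r\le(1-\varepsilon)n$. Put $r_0=1$ and $\mu=4n_3$.*

(II). *$n\ge2$, and $n_3=O(n^3\log^2n)$ is a suitable integer depending only on $n$. The width is any integer $1\le r\le n-1$. Put $r_0=1$ and $\mu=4n_3$.*

(III). *$n_3\ge1$ is arbitrary, $k\ge2$, $d\ge4$ is a power of two, and $n\ge\max\{(2d)^k,\,64k^2(1+\sqrt d)^{2k}\}$. Put $r_0=kd+1$, $r=(d+1)^k-r_0$ and $\mu=4(k+1)n_3$.*

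*Then there are a $\mu$-incoherent tensor $\underline L_0$ of tubal rank $r_0\le r$, with $1\le\|\underline L_0\|_F\le n\sqrt{n_3}$, and a tensor $\underline L^\circ$ of tubal rank $r$, with $\langle\underline L^\circ,\underline L_0\rangle=0$, such that the following hold.*

(a) *Every $\underline L$ of tubal rank at most $r$ with $\|\underline L-\underline L^\circ\|_F\le\tau$ satisfies*
$$F(\underline L)\ge F(\underline L^\circ)+\tau\|\underline L-\underline L^\circ\|_F .$$

(b) *Let $0<\gamma\le\tau^3$ and $\underline M=\underline L_0+\underline E_0$ with $\|\underline E_0\|_F\le\tau^3$. Then Model (3) has a local minimizer with $\|\underline Q*\underline X-\underline L^\circ\|_F\le\tau/4$, whose value is at least three times the global minimum. Along every feasible path from it to a global minimizer, the objective rises by at least $\gamma\tau^2/2$ at some point.*

(c) *Let $0<\gamma\le\tau^3$ and $\underline M=\underline L_0$. Then Model (2) has a unique solution $(\underline L^*,0)$. It has tubal rank $r_0$, and $\|\underline L^*-\underline L_0\|_F\le\gamma\sqrt{r_0}$.*

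**Proposition 1** (Full Width). *If $r=n$, then for any data every local minimizer of Model (3) yields a solution of Model (2).*

**Remark 1.** By (c), the hypothesis of [1, Theorem 3] holds. By (b), its conclusion fails for local minimizers. Orthogonality gives $\|\underline L^\circ-\underline L_0\|_F>\|\underline L_0\|_F$, so $\underline L^\circ$ is a worse estimate than the zero tensor.

**Remark 2.** The three settings have the following consequences.

(I). Condition (4) holds for large $n$, and $\mu$ is within a factor of four of its least possible value. So a guarantee for all local minimizers under these hypotheses requires $r\ge(1-o(1))n$. At that width, an iteration has the same order of cost as in the convex solver.

(II). With Proposition 1, the worst-case threshold over all tube lengths is exactly $r=n$. No nonzero tensor satisfies (4) at this $n_3$, but the convex model still succeeds by (c).

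(III). Fix $d=2^j$ with $j\ge\max\{4,1/\varepsilon\}$, and let $k=\lfloor\log n/\log(2d)\rfloor$. Since $(1+\sqrt d)^2\le\frac{25}{32}\cdot2d$, this choice is admissible for large $n$. It gives $r_0=O_\varepsilon(\log n)$ and $r\ge d^k\ge n^{1-\varepsilon}$. Alternatively, a fixed $k$ and the largest admissible $d$ give $r_0=O_k(n^{1/k})$ and $r\ge c_kn$. For fixed $n_3$ and large $n$, both choices satisfy (4).

**Remark 3.** Part (b) also holds for the parameterization $\underline L=\underline A*\underline B^\top$ of width $r$ with regularizer $\frac12(\|\underline A\|_F^2+\|\underline B\|_F^2)$. This regularizer is at least $\|\underline L\|_{\rm TNN}$, with equality for balanced factors.

## 4. The Factorized Algorithm

Algorithm 2 of [1] uses the augmented Lagrangian
$$\begin{aligned}&\tfrac12\|\underline L+\underline S-\underline M\|_F^2+\gamma\|\underline X\|_{\rm TNN}+\gamma\lambda\|\underline R\|_1+\langle\underline Y_1,\underline Q*\underline X-\underline L\rangle\\&\quad+\langle\underline Y_2,\underline R-\underline S\rangle+\tfrac\rho2\|\underline Q*\underline X-\underline L\|_F^2+\tfrac\rho2\|\underline R-\underline S\|_F^2 .\end{aligned}$$
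Each iteration minimizes it over $(\underline L,\underline S)$, then over feasible $\underline Q$, then over $(\underline X,\underline R)$. It ends by adding $\rho(\underline Q*\underline X-\underline L)$ to $\underline Y_1$ and $\rho(\underline R-\underline S)$ to $\underline Y_2$.

ADMM need not decrease the objective, so Theorem 1 does not by itself show that the algorithm can be trapped.

**Theorem 2** (Trapping of the ADMM). *In the situation of Theorem 1(b), let $\rho\ge14$. Among the initial states with $(\underline Q^0)^\top*\underline Q^0=\underline I$, there is a nonempty open set from which $\|\underline L^t-\underline L^\circ\|_F\le\tau$ for all $t\ge1$.*

We make no claim about the all-zero initialization used in [1].

## 5. Construction of the Examples

### 5.1. Building Blocks

Let $g$ be a prime and $d=g^j$ with $j\ge1$. Define a symmetric 0–1 matrix $A$, indexed by $\mathbb F_g\times\mathbb F_g^j$, by
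$$A_{(u,a),(u',a')}=1\iff u+u'=a\cdot a' .$$
This is the incidence matrix of a classical symmetric transversal design [16]. A *class* consists of the $g$ indices with a given $a$. Every row and every column of $A$ has exactly one 1 in each class. Let $H$ be the orthogonal projector onto vectors that are constant on classes.

**Lemma 1.** *The matrix $A$ has eigenvalue $d$ on constants and eigenvalues $\pm\sqrt d$ on the range of $I-H$. Its kernel projector is $H-\bar J$, and its rank is $(g-1)d+1$. Its polar factor equals $d^{-1/2}-(\sqrt d-1)/(gd)$ on the support of $A$ and has no larger modulus elsewhere.*

Fix $g$ and $k\ge2$. A *block* is a matrix $D_c=A^{\otimes k}\otimes J_b$ or a *trivial* block $D_c=J_b$, where $d$ and $b$ may depend on $c$. Its size is denoted by $n_c$.

The *basic vectors* of a block are:

- its constant unit vector;
- if the block is nontrivial, the unit vectors proportional to $x\mapsto f(x_l)$, for $1\le l\le k$ and $f$ in a real orthonormal eigenbasis of $A$ on the range of $I-H$.

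They are orthonormal eigenvectors of $D_c$ with nonzero eigenvalues.

Let $D$ be a direct sum of blocks, padded with zeros to size $n\times n$. Let $P$ be its polar factor and $e_1,\dots,e_\nu$ its basic vectors. Let $d_*$ be the largest $d$ used, with $d_*=1$ if all blocks are trivial. Every nonzero eigenvalue of $D$ has modulus at least 1.

### 5.2. Signal Generation

Write $n_3=pT$. The frequencies $\omega T$ with $\omega\in\mathbb Z_p$ are called *active*. The next lemma shares them among the basic vectors.

**Lemma 2.** *Let $p\ge3$ be odd with $p\ge3000\,\nu d_*\log p$. Then $\{1,\dots,(p-1)/2\}$ has a partition into nonempty sets $B_1,\dots,B_\nu$ such that*
$$\varphi_i(t):=\frac1{|B_i|}\sum_{\omega\in B_i}\cos\frac{2\pi\omega t}p\quad\text{satisfies}\quad|\varphi_i(t)|\le\frac1{4\sqrt{d_*}}\quad\text{whenever }p\nmid t .$$

We define projectors $\Pi_\omega=\Pi_{-\omega}$ of rank $r_0$ as follows.

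- In settings (I) and (II), put $\Pi_{\pm\omega}=e_ie_i^\top$ for $\omega\in B_i$, and $\Pi_0=e_1e_1^\top$.
- In setting (III), put $p=1$, $\Pi_0=\sum_ie_ie_i^\top$ and $\varphi_i\equiv1$.

Let $\underline D$ have frontal slice $D$ when $p\mid t$, and zero otherwise. Define
$$L_0^{(t)}=\frac1p\sum_{\omega\in\mathbb Z_p}\cos\Big(\frac{2\pi\omega t}p\Big)D\Pi_\omega,\qquad\underline L^\circ=\underline L_0-\underline D .$$
At the active frequency $\omega T$, the Fourier slices of $\underline D$, $\underline L_0$ and $\underline L^\circ$ are, respectively,
$$TD,\qquad TD\Pi_\omega,\qquad-TD(I-\Pi_\omega).\tag{5}$$
All their other Fourier slices vanish.

Put $\alpha=\|P\|_\infty$ and $\beta=\max_\omega\|P\Pi_\omega\|_\infty$. Appendix A.1.3 chooses the blocks, $p$ and $T$ so that
$$\operatorname{rank}D=r+r_0,\qquad k\le2+\log_2n,\qquad4k\max\{\alpha,\beta\}\le\lambda T.\tag{6}$$

## 6. Conclusions

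In the worst case, the agreement between convex and factorized STPCP extends from global to local minimizers only at full width. Incoherence, tubal rank one and clean data do not prevent this, and for matrices the obstruction persists at width $n^{1-\varepsilon}$. A guarantee for the fast algorithm at small width must therefore use something further, such as its initialization or randomness of the signal. We have not determined whether these minima survive a constant fraction of gross errors.

## Appendix A. Proofs of Lemmas and Theorems

### Appendix A.1. The Proof of Theorem 1

#### Appendix A.1.1. Key Lemmas

**Proof of Lemma 1.** The $((u,a),(u',a'))$ entry of $A^2$ counts the $w\in\mathbb F_g^j$ with $(a-a')\cdot w=u-u'$. It equals $d\cdot1(u=u')$ if $a=a'$, and $d/g$ otherwise. Hence $A^2=d^2\bar J+d(I-H)$. The row sums of $A$ equal $d$, so the spectral claims follow.

The polar factor is $\bar J+(A-d\bar J)/\sqrt d$. It has the stated value on the support and equals $-(\sqrt d-1)/(gd)$ elsewhere. The last claim follows from $g\ge2$. ∎

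**Proof of Lemma 2.** Assign each $\omega$ independently to a uniformly random $B_i$. Put
$$v=\frac{p-1}{2\nu},\qquad\eta=\frac1{4\sqrt{d_*}},\qquad s_i(t)=\sum_{\omega\in B_i}\cos\frac{2\pi\omega t}p .$$
The mean of $s_i(t)$ is $v$ if $p\mid t$ and $-1/(2\nu)$ otherwise, and its variance is at most $v$. By Bernstein's inequality, it deviates from its mean by more than $\eta v/4$ with probability at most $2e^{-\eta^2v/35}$.

There are at most $p^2/2$ pairs $(i,t\bmod p)$, and the hypothesis gives $\eta^2v>70\log p$. So some assignment has no such deviation. For this assignment, $|B_i|\ge3v/4$, and $|s_i(t)|\le\eta v/4+1/2\le\eta v/2$ when $p\nmid t$. ∎

The next two lemmas give a dual certificate and a transversality bound. This is the pattern of the exact recovery proofs in [17,18], applied here to a false decomposition. Under a rank constraint, the normal part of the certificate need not have spectral norm below one.

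Let $\Omega$ be the support of $\underline D$ and $N$ the kernel projector of $D$. Then $N_\omega=N+\Pi_\omega$ is the kernel projector of the corresponding active slice of $\underline L^\circ$.

**Lemma A1** (Certificate). *Under (6), there is a tensor $\underline G$ that equals $\lambda$ on $\Omega$ and has modulus at most $\lambda(1-\frac1{2k})$ elsewhere. Its inactive Fourier slices vanish, and*
$$\tilde G^{(\omega T)}=-P(I-\Pi_\omega)+W_\omega,\qquad W_\omega=N_\omega W_\omega N_\omega,\qquad\|W_\omega\|_F\le\sqrt{nn_3}.$$

**Proof.** For a nontrivial block, put $K_c(x,y)=\frac1k\sum_{l=1}^kA(x_l,y_l)$. For a trivial block, put $K_c=J$. Then $K_c$ equals 1 on the support of $D_c$ and lies in $[0,1-1/k]$ on the rest of the block.

By Lemma 1, $A=J/g+\sum_f\pm\sqrt d\,ff^\top$. Hence $K_c=\sum_iw_ie_ie_i^\top$, where the sum is over the basic vectors of the block. By the Cauchy–Schwarz inequality, $\sum_i|w_ie_i(x)e_i(y)|\le1+\sqrt{d_*}$. Therefore
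$$K_c(t):=\sum_iw_i\varphi_i(t)e_ie_i^\top$$
equals $K_c$ when $p\mid t$, and has entries of modulus at most $1/2\le1-1/k$ otherwise.

Polar factors multiply under Kronecker products. So, by Lemma 1, $P$ equals a constant $\alpha_c\in(0,\alpha]$ on the support of $D_c$. Define
$$G^{(t)}=\sum_c\Big(\lambda+\frac{\alpha_c}T\Big)K_c(t)-\frac{1(p\mid t)}TP .$$
This equals $\lambda$ on $\Omega$. Elsewhere, by (6), its modulus is at most $(1-1/k)\lambda+2\alpha/T\le\lambda(1-\frac1{2k})$.

The tensor is $p$-periodic in $t$, so its inactive slices vanish. The transform of $\varphi_i$ is nonzero at $\omega T$ only if $\Pi_\omega e_i=e_i$. Thus $\tilde G^{(\omega T)}+P$ is a combination of the matrices $e_ie_i^\top$ with $\Pi_\omega e_i=e_i$. The same is true of $P\Pi_\omega$, which gives the stated form.

Finally, $W_\omega=N_\omega\tilde G^{(\omega T)}N_\omega$, so $\|W_\omega\|_F\le\sqrt{n_3}\|\underline G\|_F\le\sqrt{nn_3}$. ∎

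**Lemma A2** (Transversality). *If a matrix $Z$ vanishes outside the support of $D$, then*
$$\|Z\|_F\le C_*\Big(\sum_{\omega\in\mathbb Z_p}\|N_\omega ZN_\omega\|_F^2\Big)^{1/2},\qquad C_*=14(k+1)^2\sqrt n .$$

**Proof.** First consider one block $D_c=A_1\otimes\dots\otimes A_h$, where $h\le k+1$. Regard $J_b$ as having $b$ classes of size one. Let $g_l$ be the class size of $A_l$, and put $\Gamma=\prod_lg_l\le n$. Within the block, let $\Pi$ project onto the span of the basic vectors, and let $e$ be the constant unit vector. Put
$$\xi^2=\|NZ(N+\Pi)\|_F^2+\|(N+\Pi)ZN\|_F^2+(e^\top Ze)^2 .$$

*(A) One factor.* On matrices supported in the support of $A_l$, let $\mathcal C_l$ replace the support entries of each column by their average. Let $\mathcal R_l$ do the same for rows. Both are orthogonal projections. Let $N_{[l]}=H-\bar J$ and $\bar J_{[l]}$ be the kernel and constant projectors of this factor.

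A column $z$ has one support entry $z_a$ in each class. If $\bar z$ is their mean, then
$$\|N_{[l]}z\|^2=g_l^{-1}\sum_a(z_a-\bar z)^2,\qquad\|\bar J_{[l]}z\|^2=g_l^{-1}\sum_a\bar z^2 .$$
The same holds for rows. Consequently,
$$\begin{gathered}g_l\|N_{[l]}Z\|_F^2=\|(I-\mathcal C_l)Z\|_F^2,\qquad g_l\|ZN_{[l]}\|_F^2=\|(I-\mathcal R_l)Z\|_F^2,\\g_l\|Z\bar J_{[l]}\|_F^2=\|\mathcal R_lZ\|_F^2 .\end{gathered}\tag{A1}$$

*(B) One block.* The matrices supported in the support of $D_c$ form the tensor product of the spaces in (A). Extend each operator by the identity on the other factors. The identities (A1) are identities of quadratic forms, so they can be tensored over distinct factors.

The range of $N_{[l]}$ lies in that of $N$. The range of $\prod_{m\ne l}\bar J_{[m]}$ consists of the functions of $x_l$ alone, so it lies in that of $N+\Pi$. Thus $N_{[l]}ZN_{[m]}$ and $N_{[l]}Z\prod_{m\ne l}\bar J_{[m]}$ have norm at most $\xi$. By (A1),
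$$\|(I-\mathcal C_l)(I-\mathcal R_m)Z\|_F\le\sqrt\Gamma\,\xi\quad(m\ne l),\qquad\Big\|(I-\mathcal C_l)\prod_{m\ne l}\mathcal R_mZ\Big\|_F\le\sqrt\Gamma\,\xi .$$
Projections on distinct factors commute. Telescoping $I-\prod_{m\ne l}\mathcal R_m$ therefore gives $\|(I-\mathcal C_l)Z\|_F\le h\sqrt\Gamma\xi$. Put $\mathcal C=\prod_l\mathcal C_l$ and $\mathcal R=\prod_l\mathcal R_l$. Telescoping again, and repeating the argument for $Z^\top$, we obtain
$$\|Z-\mathcal CZ\|_F\le h^2\sqrt\Gamma\,\xi,\qquad\|Z-\mathcal RZ\|_F\le h^2\sqrt\Gamma\,\xi .$$

Let $\ell=n_c/\Gamma$ be the row sum of $D_c$. Write $Z=\theta D_c+Z'$, where the entries of $Z'$ sum to zero. Then
$$\|\theta D_c\|_F=\sqrt\Gamma\,\ell|\theta|=\sqrt\Gamma\,|e^\top Ze|\le\sqrt\Gamma\,\xi .$$
Also, $\mathcal CZ'=D_c\operatorname{diag}(w)$ for some $w\perp e$, and $\mathcal{RC}Z'=\operatorname{diag}(D_cw/\ell)D_c$. By Lemma 1, $\|D_cw\|\le\ell\|w\|/\sqrt2$. Hence
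$$\|Z'\|_F\le\|Z-\mathcal{RC}Z\|_F+\|\mathcal{RC}Z'\|_F\le2h^2\sqrt\Gamma\,\xi+\|Z'\|_F/\sqrt2 .$$
It follows that $\|Z'\|_F\le7h^2\sqrt\Gamma\xi$ and $\|Z\|_F\le8h^2\sqrt\Gamma\xi$.

*(C) All blocks.* The matrices $Z$, $N$ and $\Pi$ are block diagonal, and every basic vector is fixed by some $\Pi_\omega$. So each of the three terms of $\xi^2$, summed over the blocks, is at most $\sum_\omega\|N_\omega ZN_\omega\|_F^2$. The lemma follows because $8\sqrt3<14$. ∎

#### Appendix A.1.2. Proof of Theorem 1, Assuming (6)

By (5), the tensors $\underline L_0$ and $\underline L^\circ$ are orthogonal and have tubal ranks $r_0$ and $r$. Also $1\le\|\underline L_0\|_F\le\|\underline D\|_F\le n\sqrt{n_3}$. By (6),
$$\|\underline L_0\|_{\rm TNN}+\|\underline L^\circ\|_{\rm TNN}=\|D\|_*=\langle P,D\rangle\le\alpha\|D\|_1\le\tfrac\lambda4\|\underline D\|_1 .$$
With $F^\circ=F(\underline L^\circ)$, this gives
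$$F(\underline L_0)\le F^\circ/4,\qquad4\le F^\circ\le2(nn_3)^{3/2}.\tag{A2}$$

**Part (a).** Put $\underline\Delta=\underline L-\underline L^\circ$, $\delta=\|\underline\Delta\|_F\le\tau$ and $\Delta_\omega=\tilde\Delta^{(\omega T)}$. Then $\|\Delta_\omega\|_F\le\sqrt{n_3}\,\delta\le1/2$.

Split an active slice of $\underline L$ along the ranges of $I-N_\omega$ and $N_\omega$. Its leading $r\times r$ block has an inverse of norm at most 2. The slice has rank at most $r$, so the Schur complement of this block vanishes. Therefore
$$\|N_\omega\Delta_\omega N_\omega\|_F\le\|\Delta_\omega\|_F^2,\qquad\sum_\omega\|N_\omega\Delta_\omega N_\omega\|_F\le n_3\delta^2.\tag{A3}$$

Let $\mathcal A$ be the orthogonal projection that keeps the active frequencies. Let $\mathcal P_\Omega$ and $\mathcal P_{\Omega^\perp}$ keep the entries inside and outside $\Omega$. The matrix $-P(I-\Pi_\omega)$ is a subgradient of the nuclear norm at the active slice of $\underline L^\circ$, and the inactive slices of $\underline L^\circ$ vanish. Lemma A1 and (A3) thus give
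$$\|\underline L\|_{\rm TNN}-\|\underline L^\circ\|_{\rm TNN}\ge\langle\underline G,\underline\Delta\rangle-\sqrt{nn_3}\,\delta^2+\frac{\|\underline\Delta-\mathcal A\underline\Delta\|_F}{\sqrt{n_3}},$$
$$\lambda\|\underline D-\underline\Delta\|_1-\lambda\|\underline D\|_1\ge-\langle\underline G,\underline\Delta\rangle+\frac\lambda{2k}\|\mathcal P_{\Omega^\perp}\underline\Delta\|_1 .$$
Put $\underline\Delta'=\mathcal A\mathcal P_\Omega\underline\Delta$ and $\sigma=\|\underline\Delta-\underline\Delta'\|_F$. Since $\sigma\le\|\underline\Delta-\mathcal A\underline\Delta\|_F+\|\mathcal P_{\Omega^\perp}\underline\Delta\|_1$, adding the two inequalities yields
$$F(\underline L)-F^\circ\ge\frac\lambda{2k}\sigma-\sqrt{nn_3}\,\delta^2.\tag{A4}$$

The projection $\mathcal A$ averages over shifts of $t$ by multiples of $p$. So $\underline\Delta'$ has a common frontal slice $Z$ when $p\mid t$ and vanishes otherwise, and $Z$ vanishes outside the support of $D$. Every active slice of $\underline\Delta'$ equals $TZ$. By Lemma A2 and (A3),
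$$\delta-\sigma\le\|\underline\Delta'\|_F\le\|TZ\|_F\le C_*\big(\sqrt{n_3}\,\sigma+n_3\delta^2\big).$$
For small $c_0$ we have $C_*n_3\tau\le1/2$, and hence $\sigma\ge\delta/(4C_*\sqrt{n_3})$. Now (A4) becomes
$$F(\underline L)-F^\circ\ge\Big(\frac1{112k(k+1)^2nn_3}-\sqrt{nn_3}\,\tau\Big)\delta .$$
By (6), $k(k+1)^2=O(\sqrt n)$. So the bracket is at least $\tau$ when $c_0$ is a small enough absolute constant.

**Part (b).** Put $\zeta=\gamma n/2+\sqrt n\|\underline E_0\|_F$, so that $\zeta<\tau^2/8$ for small $c_0$. We have $\lambda\|\underline E_0\|_1\le\sqrt n\|\underline E_0\|_F$. For scalars, $\frac12(w-s)^2+\gamma\lambda|s|\ge\gamma\lambda|w|-\gamma^2\lambda^2/2$. Hence, for all $\underline L$ and $\underline S$,
$$\Psi(\underline L,\underline S)\ge\gamma(F(\underline L)-\zeta),\qquad\Psi(\underline L,\underline M-\underline L)\le\gamma(F(\underline L)+\zeta).\tag{A5}$$

Minimize $\Psi$ over all $\underline S$ and all $\underline L$ of tubal rank at most $r$ with $\|\underline L-\underline L^\circ\|_F\le\tau$. A minimizer exists by compactness in $\underline L$ and coercivity in $\underline S$. By (a) and (A5), it satisfies $\tau\|\underline L-\underline L^\circ\|_F\le2\zeta$, so it lies within $\tau/4$ of $\underline L^\circ$. The map $(\underline Q,\underline X)\mapsto\underline Q*\underline X$ is continuous. Any feasible factorization of this minimizer is therefore a local minimizer of Model (3).

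Its value is at least $\gamma(F^\circ-\zeta)$. Since $\underline L_0$ is feasible, (A2) shows that the global minimum is at most $\gamma(F^\circ/4+\zeta)$, which is less than a third of that value.

In particular, every global minimizer lies outside the ball. A path to one must cross the sphere of radius $\tau$, where $\Psi\ge\gamma(F^\circ+\tau^2-\zeta)$. The path starts at a value of at most $\gamma(F^\circ+\zeta)$, so it rises by at least $\gamma\tau^2/2$.

**Part (c).** Let $\underline G^*$ have active slices $P\Pi_\omega$ and no others. Then $\|\underline G^*\|_\infty\le\beta/T<\lambda$ and $\|\underline G^*\|_F^2\le r_0$. Since $\gamma<1$, the tensor $\underline L^*=\underline L_0-\gamma\underline G^*$ has tubal rank $r_0$, and $\underline G^*\in\partial\|\underline L^*\|_{\rm TNN}$. Thus $(\underline L^*,0)$ satisfies the optimality conditions of Model (2).

By strict convexity of the quadratic term, all solutions have the same residual $\gamma\underline G^*$. The strict inequality $\|\underline G^*\|_\infty<\lambda$ then forces $\underline S=0$, which proves uniqueness. ∎

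#### Appendix A.1.3. Choice of the Parameters

It remains to verify (6), the hypothesis of Lemma 2, and incoherence. Note that $\lambda T=\sqrt{T/(np)}$.

**Setting (I).** Implied constants here depend on $\varepsilon$. Take $k=\lceil5/\varepsilon\rceil$ and a prime $g\ge2k/\varepsilon$. For $d=g^j$, the matrix $A^{\otimes k}$ has size $s_j=(gd)^k$ and rank
$$q_j=((g-1)d+1)^k\ge(1-\varepsilon/2)s_j .$$
Put $s_0=q_0=1$ for trivial blocks. Since $q_{j+1}\le g^{2k}q_j$, the greedy algorithm writes $r+1$ as a sum of $m=O(\log n)$ numbers $q_j$. For large $n$, the corresponding sizes $s_j$ add up to at most
$$\frac{r+1}{1-\varepsilon/2}\le(1-\varepsilon/2)n .$$

Use one block for each summand, with $b=\lceil\varepsilon n/(2ms_j)\rceil$. The total size is at most $n$, and every block has size $n_c\ge\varepsilon n/(2m)$. Each nontrivial block has $gd\le n^{1/k}$. By Lemma 1, its polar factor has entries at most $d^{-k/2}/b\le g^{k/2}/\sqrt{n_c}$. Its basic vectors satisfy $\|e_i\|_\infty^2\le gd/n_c$. For a trivial block, both quantities equal $1/n_c$. Hence
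$$\nu d_*=O(n^{2/k}\log n),\qquad\alpha=O\big(\sqrt{\log n/n}\big),\qquad\beta=O(n^{1/k-1}\log n).$$

Let $p$ be the least odd integer exceeding $n^{2/k}\log^3n$, and let $T=\lceil p\log^2n\rceil$. Then $\lambda T\ge(\log n)/\sqrt n$. For large $n$, Lemma 2 applies, (6) holds, $T\ge n\beta$, and $n_3=pT\le n^{5/k}\le n^\varepsilon$.

**Setting (II).** Use $r+1$ trivial blocks with $b=1$, and put $k=2$. Then $\alpha=\beta=d_*=1$ and $\nu\le n$. Let $p\ge3$ be the least odd integer with $p\ge3000n\log p$, and let $T=64np$. Then $\lambda T=8$, so (6) holds. Also $T\ge n\beta$ and $n_3=O(n^3\log^2n)$.

**Incoherence in (I) and (II).** At an active frequency with $\Pi_\omega=e_ie_i^\top$, take the singular vectors $e_i$ and $Pe_i=\pm e_i$. At the other frequencies, take the constant unit vector of $\mathbb R^n$. Then $\|\underline U(i,:,:)\|_F^2$, $\|\underline V(i,:,:)\|_F^2$ and $\|\underline U*\underline V^\top\|_\infty$ are all at most $\beta/T+1/n\le2/n$. This is (1) with $\mu=4n_3$.

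The free choice at vanishing slices is inessential. Adding a tiny multiple of $J$ to those slices forces the same singular vectors, and part (b) allows such a perturbation.

**Setting (III).** Use one block with $g=2$ and $b=\lfloor n/(2d)^k\rfloor$, so that $n_c\ge n/2$. Its rank is $(d+1)^k$ and it has $r_0=kd+1$ basic vectors. Also $r\ge d^k\ge r_0$.

Lemma 1 gives $\alpha=(1+\sqrt d)^k/n_c$. On the block,
$$(P\Pi_0)(x,y)=\frac1{n_c}\Big(1+\sqrt d\sum_{l=1}^k\big(2A(x_l,y_l)-1\big)\Big),\qquad\Pi_0(x,x)=\frac{r_0}{n_c}.$$
Thus $\beta\le(1+k\sqrt d)/n_c\le\alpha$. Since $\lambda T\ge n^{-1/2}$, the assumed lower bound on $n$ gives (6).

Take the singular vectors $e_i$ and $Pe_i$ at every frequency. The first two quantities in (1) are then at most $2r_0/n$. The third equals $\beta^2$, which is at most $4(k+1)r_0/n^2$ by the Cauchy–Schwarz inequality. So (1) holds with $\mu=4(k+1)n_3$. This completes the proof of Theorem 1. ∎

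### Appendix A.2. Proof of Proposition 1

Fix the factor $\underline Q$ of a local minimizer. For $r=n$, the map $\underline X\mapsto\underline Q*\underline X$ is a linear bijection. So $(\underline Q*\underline X,\underline S)$ is a local minimizer of the convex function $\Psi$, and hence a global one. ∎

### Appendix A.3. Proof of Theorem 2

We use a merit function, as is usual for nonconvex splitting methods [19]. Write $x=(\underline L,\underline S)$, $z=(\underline Q*\underline X,\underline R)$ and $y=(\underline Y_1,\underline Y_2)$. Split $\Psi=f+h$, where $f$ is the quadratic term. Its Hessian $\mathcal H$ satisfies $0\preceq\mathcal H\preceq2I$. Put $u^t=x^{t+1}-z^t$ and $v^t=z^{t+1}-z^t$.

The $x$-update gives $\nabla f(x^{t+1})=y^t-\rho u^t$. The next two updates do not increase the augmented Lagrangian, so
$$h(z^{t+1})+\langle\nabla f(x^{t+1}),v^t\rangle+\tfrac\rho2\|v^t\|^2\le h(z^t).$$
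Expand $f$ at $z^t$ and use $\nabla f(z^t)=\nabla f(x^{t+1})-\mathcal Hu^t$. This gives
$$\Psi(z^{t+1})\le\Psi(z^t)-(\tfrac\rho2-2)\|v^t\|^2+\|u^t\|^2 .$$

The multiplier update gives $y^{t+1}=\nabla f(x^{t+1})+\rho v^t$. Substituting this into the next $x$-update yields
$$(\rho I+\mathcal H)u^{t+1}=(\rho I-\mathcal H)v^t+\mathcal Hu^t .$$
Hence $\|u^{t+1}\|\le\|v^t\|+\frac12\|u^t\|$, and so $\|u^{t+1}\|^2\le2\|v^t\|^2+\frac12\|u^t\|^2$. For $\rho\ge14$, the nonnegative quantity $V_t=\Psi(z^t)+2\|u^t\|^2$ therefore satisfies
$$V_{t+1}\le V_t-\|v^t\|^2.\tag{A6}$$

Consider the initial states with
$$\|\underline Q^0*\underline X^0-\underline L^\circ\|_F<\tau/2,\qquad V_0<\gamma(F^\circ+\tau^2/4).$$
They form an open set. By (A5), it contains any state with $z^0=(\underline L^\circ,\underline M-\underline L^\circ)$ and $y^0=0$, because $u^0=0$ for such a state.

On this set, (A2) and $\gamma\le\tau^3$ give $V_0\le\tau^2/4$ for small $c_0$. By (A6), $\|u^t\|$ and $\|v^t\|$ are then at most $\tau/2$ for all $t$.

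Let $\delta_t=\|\underline Q^t*\underline X^t-\underline L^\circ\|_F$ and suppose that $\delta_t<\tau/2$. Then $\delta_{t+1}\le\tau$, so Theorem 1(a), (A5) and (A6) give
$$\gamma(F^\circ+\tau\delta_{t+1}-\zeta)\le V_{t+1}<\gamma(F^\circ+\tau^2/4).$$
Hence $\delta_{t+1}<\tau/2$, and by induction this holds for all $t$. Finally, $\|\underline L^{t+1}-\underline L^\circ\|_F\le\delta_t+\|u^t\|\le\tau$. ∎
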